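\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of the Closed-Form Bound on the Asymptotic Linear Convergence of Fixed-Point Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a stable fixed point, the error of an iterative method can often be dominated by a solution of the difference equation $a_{k+1}=\rho a_k+qa_k^2$. Vu and Raich used the exponential integral to bound the number of iterations in which such a solution reaches a given relative accuracy, and they estimated the gap between their bound and the true number. This letter gives a short proof of both results, with the same constants and over the whole region of convergence. A telescoping product and Bernoulli's inequality show that $a_k\le(1-\tau)^{-1/\rho}\rho^ka_0$ whenever $\tau=a_0q/(1-\rho)<1$. The resulting iteration count involves only logarithms, and the trapezoidal rule shows that it is strictly smaller than the bound of Vu and Raich.
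\end{abstract}

\noindent\textbf{Keywords:} fixed-point iterations, quadratic difference equations, linear convergence, Bernoulli's inequality

\section{Introduction}

The local analysis of an optimization algorithm commonly starts by writing it as a fixed-point iteration $\bm x^{(k+1)}=\mathcal F(\bm x^{(k)})$ on $\R^n$. If $\mathcal F$ is smooth near a fixed point $\bm x^*$, then the error $\bm\delta^{(k)}=\bm x^{(k)}-\bm x^*$ obeys
\begin{equation}\label{eq:vector}
\bm\delta^{(k+1)}=\bm T\bm\delta^{(k)}+\bm q(\bm\delta^{(k)}),
\end{equation}
where $\bm T$ is the Jacobian at $\bm x^*$ and $\bm q$ is a second-order remainder. When the spectral radius $\rho(\bm T)$ is below $1$, a result of Polyak \cite{polyak} gives local linear convergence at every rate larger than $\rho(\bm T)$. To reach the rate $\rho(\bm T)$ itself with explicit constants, one compares \eqref{eq:vector} with the scalar equation
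\begin{equation}\label{eq:scalar}
a_{k+1}=\rho a_k+qa_k^2,\qquad a_0>0,\quad 0<\rho<1,\quad q>0 .
\end{equation}
This equation has an attracting fixed point at $0$ and a repelling one at $(1-\rho)/q$. Its solution decreases to $0$ exactly when $\tau=a_0q/(1-\rho)$ is less than $1$. In that case, for $0<\epsilon<1$, we write $K(\epsilon)$ for the first index from which on $a_k\le\epsilon a_0$.

Several short arguments give partial information about \eqref{eq:scalar}. Nesterov \cite[Section~1.2.3]{nesterov} follows the ratio of the distances from $a_k$ to the two fixed points. His argument gives $a_k\le(1-\tau)^{-1}(2-\rho)^{-k}a_0$, which covers every $\tau<1$ but has a rate slower than $\rho$. The estimate $a_k\le(1-\tau/\rho)^{-1}\rho^ka_0$, recorded in \cite[Lemma~2]{vr-icassp}, has the exact rate but requires $\tau<\rho$. Finch \cite[Section~1]{finch} writes $\lim_k a_k/\rho^k$ as a convergent product and evaluates it numerically.

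Vu and Raich \cite[Theorem~1]{vr} obtained a closed-form bound on $K(\epsilon)$ that has the exact rate for every $\tau<1$, together with an estimate of its tightness. Most of their proof concerns the upper bound. They compare $K(\epsilon)$ with an integral by a convexity argument and control the accumulated error by a second integral, which requires a separate lemma on ratios of consecutive values of its integrand. They then estimate the first integral by exponential integrals.

This letter replaces that argument by one observation. In each step, $a_k/\rho^k$ is multiplied by $1+qa_k/\rho$, while the distance from $a_k$ to the \emph{repelling} fixed point is multiplied by $1+qa_k$. The first factor is at most the $(1/\rho)$-th power of the second, and the distance grows by a total factor of $1/(1-\tau)$. Hence $a_k/\rho^k$ grows by a factor of at most $(1-\tau)^{-1/\rho}$. This can be viewed as Nesterov's argument with the denominator of his ratio raised to the power $1/\rho$. The tightness estimate also needs a lower bound on $K(\epsilon)$. For that easier half we keep the integral comparison of \cite{vr}, and prove it in a few lines by working with the variable $a_{k+1}/a_k$.

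\section{Convergence Bounds in the Scalar Case}

Let $E_1(x)=\int_x^\infty e^{-z}z^{-1}\,dz$ and $\Delta E_1(x,y)=E_1(x)-E_1(y)$. With the abbreviations
\[
L=\log\frac1\rho,\qquad \ell=\log\frac1{\rho+\tau(1-\rho)},
\]
the constants of Vu and Raich are
\begin{gather*}
b(\rho,\tau)=\frac1{2\rho}\log\frac L\ell+1,\qquad
c(\rho,\tau)=\frac{\Delta E_1(\ell,L)}{\rho L}+b(\rho,\tau),\\
A(\rho,\tau)=\frac{\Delta E_1(2\ell,2L)-\rho\,\Delta E_1(\ell,L)}{2\rho^2L}.
\end{gather*}
We add to these the elementary constant
\[
c_0(\rho,\tau)=\frac1{\rho L}\log\frac1{1-\tau}+1 .
\]

\begin{theorem}\label{thm:scalar}
Let $\{a_k\}_{k=0}^\infty$ solve \eqref{eq:scalar}, and suppose that $\tau=a_0q/(1-\rho)<1$. Then
\begin{equation}\label{eq:decay}
a_k\le(1-\tau)^{-1/\rho}\rho^ka_0\qquad\text{for all }k\ge0 .
\end{equation}
For every $0<\epsilon<1$,
\begin{equation}\label{eq:upper}
K(\epsilon)<\frac{\log(1/\epsilon)}{\log(1/\rho)}+c_0(\rho,\tau)
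<\frac{\log(1/\epsilon)}{\log(1/\rho)}+c(\rho,\tau)\triangleq\overline K_2(\epsilon).
\end{equation}
Furthermore,
\begin{equation}\label{eq:gap}
\limsup_{\epsilon\to0}\bigl(\overline K_2(\epsilon)-K(\epsilon)\bigr)\le A(\rho,\tau)+b(\rho,\tau).
\end{equation}
\end{theorem}

\noindent Appendix~\ref{app:scalar} contains the proof. The inequality $K(\epsilon)\le\overline K_2(\epsilon)$ and the estimate \eqref{eq:gap} together form Theorem~1 of \cite{vr}.\footnote{In \cite{vr}, \eqref{eq:gap} is written with $\lim$. It has to be read as $\limsup$, which is what the proof there bounds. The limit does not exist, because $\overline K_2$ is continuous while $K$ jumps by $1$ at each point $\epsilon=a_k/a_0$, $k\ge1$.} The bound \eqref{eq:decay} and the smaller overhead $c_0$ are by-products of the present proof. For the example $\rho=0.9$, $\tau=0.89$ considered in \cite{vr}, the two overheads are $c_0\approx24.3$ and $c\approx25.1$.

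The exponent $1/\rho$ in \eqref{eq:decay} cannot be replaced by a smaller one that is independent of $\tau$. Indeed, $a_j\ge\rho^ja_0$ gives
\[
\lim_{k\to\infty}\frac{a_k}{\rho^ka_0}=\prod_{j\ge0}\Bigl(1+\frac{qa_j}\rho\Bigr)\ge1+\frac\tau\rho,
\]
whereas $(1-\tau)^{-\gamma}=1+\gamma\tau+O(\tau^2)$ as $\tau\to0$. For fixed $\tau$, the bound is more accurate at large $\rho$ than at small $\rho$. At $\tau=1/2$, the values in \cite[Table~2]{finch} show that the limit above is about $2.364$ for $\rho=4/5$ and $12.27$ for $\rho=1/5$. The corresponding constants in \eqref{eq:decay} are $2^{5/4}\approx2.378$ and $32$.

\section{Application to the Vector Case}

The reduction used in \cite[Theorem~2]{vr} carries \eqref{eq:decay} over to \eqref{eq:vector}. Below, $\norm{\cdot}$ is the Euclidean norm and $\norm{\cdot}_2$ is the induced matrix norm.

\begin{theorem}\label{thm:vector}
In \eqref{eq:vector}, let $\bm T=\bm Q\bm\Lambda\bm Q^{-1}$ with $\bm Q,\bm\Lambda\in\R^{n\times n}$, $\bm\Lambda$ diagonal, and $\rho=\rho(\bm T)\in(0,1)$. Let $q>0$ be such that $\norm{\bm q(\bm\delta)}\le q\norm{\bm\delta}^2$ on $\R^n$, and put
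\[
\kappa=\norm{\bm Q}_2\norm{\bm Q^{-1}}_2,\qquad
\tau=\frac{q\kappa\norm{\bm Q}_2\norm{\bm Q^{-1}\bm\delta^{(0)}}}{1-\rho}.
\]
If $0<\norm{\bm\delta^{(0)}}<(1-\rho)/(q\kappa^2)$, then $0<\tau<1$ and
\begin{equation}\label{eq:vdecay}
\norm{\bm\delta^{(k)}}\le\kappa\,(1-\tau)^{-1/\rho}\rho^k\norm{\bm\delta^{(0)}}\qquad\text{for all }k\ge0 .
\end{equation}
In particular, for $0<\epsilon<1$, we have $\norm{\bm\delta^{(k)}}\le\epsilon\norm{\bm\delta^{(0)}}$ as soon as
\begin{equation}\label{eq:vcount}
k\ge\frac{\log(1/\epsilon)+\log\kappa}{\log(1/\rho)}+c_0(\rho,\tau)-1 .
\end{equation}
For symmetric $\bm T$, one may take $\kappa=1$ and $\tau=q\norm{\bm\delta^{(0)}}/(1-\rho)$.
\end{theorem}

\noindent Theorem~2 of \cite{vr} has $c$ in place of $c_0-1$ in \eqref{eq:vcount}, so it follows from $c_0<c$. We prove Theorem~\ref{thm:vector} in Appendix~\ref{app:vector}.

\section{Conclusions}

The overhead caused by the quadratic term in \eqref{eq:scalar} is controlled by the distance to the repelling fixed point. Following that distance gives the exact linear rate with the explicit constant $(1-\tau)^{-1/\rho}$ throughout the region of convergence. The bound of Vu and Raich then follows from a pointwise comparison of two integrands, and their tightness estimate from one integral comparison.

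\appendix

\section{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

Let $t_k=a_{k+1}/a_k=\rho+qa_k$, so that $t_0=\rho+\tau(1-\rho)\in(\rho,1)$. Equation \eqref{eq:scalar} can be factored at either fixed point:
\begin{equation}\label{eq:factor}
t_{k+1}-\rho=t_k(t_k-\rho),\qquad 1-t_{k+1}=(1+qa_k)(1-t_k).
\end{equation}
The first identity is \eqref{eq:scalar} multiplied by $q$. The second follows from it, since $(1+t-\rho)(1-t)=1-\rho-t(t-\rho)$. By the first identity and induction, $\rho<t_{k+1}<t_k<1$ for all $k$, so $a_k$ is strictly decreasing. Each identity yields one lemma.

\begin{lemma}\label{lem:upper}
For all $k\ge0$,
\[
\frac{a_k}{\rho^ka_0}\le\Bigl(\frac{1-t_k}{1-t_0}\Bigr)^{1/\rho}\le(1-\tau)^{-1/\rho}.
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
For $0<\epsilon<1$ and $r=\rho+\epsilon qa_0$,
\[
K(\epsilon)\ge\frac{\log(1/\epsilon)}L+\frac1{\rho L}\int_r^{t_0}\Bigl(1-\frac{t-\rho}{2\rho}\Bigr)\frac{dt}{\log(1/t)} .
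\]
\end{lemma}

To deduce the theorem, we write its constants as integrals over $[\rho,t_0]$. The substitution $z=m\log(1/t)$ gives
\[
\Delta E_1(m\ell,mL)=\int_\rho^{t_0}\frac{t^{m-1}\,dt}{\log(1/t)}\quad(m=1,2),
\qquad
\log\frac L\ell=\int_\rho^{t_0}\frac{dt}{t\log(1/t)} .
\]
Since $1-t_0=(1-\tau)(1-\rho)$, the definitions become
\begin{gather}
c_0=1+\frac1{\rho L}\int_\rho^{t_0}\frac{dt}{1-t},\qquad
c=1+\frac1{\rho L}\int_\rho^{t_0}\Bigl(1+\frac L{2t}\Bigr)\frac{dt}{\log(1/t)},\label{eq:c}\\
c-b-A=\frac1{\rho L}\int_\rho^{t_0}\Bigl(1-\frac{t-\rho}{2\rho}\Bigr)\frac{dt}{\log(1/t)} .\label{eq:cbA}
\end{gather}

\medskip\noindent\textbf{Step 1: the upper bound.}
Lemma~\ref{lem:upper} contains \eqref{eq:decay}. In particular, $K(\epsilon)$ is finite. At the index $k=K(\epsilon)-1\ge0$ we have $\epsilon<a_k/a_0\le(1-\tau)^{-1/\rho}\rho^k$, and taking logarithms gives the first inequality in \eqref{eq:upper}.

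The trapezoidal rule overestimates the integral of the convex function $1/s$ over $[t,1]$. For $\rho\le t<1$ we also have $1-t\le1-\rho<L$. Therefore
\begin{equation}\label{eq:trap}
\frac{\log(1/t)}{1-t}\le\frac12\Bigl(1+\frac1t\Bigr)=1+\frac{1-t}{2t}<1+\frac L{2t}.
\end{equation}
Thus the first integrand in \eqref{eq:c} is smaller than the second. Hence $c_0<c$, which completes \eqref{eq:upper}.

\medskip\noindent\textbf{Step 2: the gap.}
The integrand in Lemma~\ref{lem:lower} is continuous on $[\rho,t_0]$, and $r\to\rho$ as $\epsilon\to0$. By \eqref{eq:cbA},
\[
\liminf_{\epsilon\to0}\Bigl(K(\epsilon)-\frac{\log(1/\epsilon)}L\Bigr)\ge c-b-A .
\]
Subtracting both sides from $c$ gives \eqref{eq:gap}. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

Bernoulli's inequality states that $1+px\le(1+x)^p$ for $x\ge0$ and real $p\ge1$. Taking $p=1/\rho$ and using the second identity in \eqref{eq:factor}, we get
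\[
\frac{a_{j+1}}{\rho a_j}=1+\frac{qa_j}\rho\le(1+qa_j)^{1/\rho}=\Bigl(\frac{1-t_{j+1}}{1-t_j}\Bigr)^{1/\rho}.
\]
Multiply over $0\le j<k$, and note that $1-t_k<1-\rho=(1-t_0)/(1-\tau)$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

This is the lower-bound argument of \cite{vr}, carried out in the variable $t$. By the first identity in \eqref{eq:factor},
\[
\int_{t_{k+1}}^{t_k}\frac{dt}{(t-\rho)\log(1/t)}\le\frac1{\log(1/t_k)}\,\log\frac{t_k-\rho}{t_{k+1}-\rho}=1 .
\]
Since $t_{K(\epsilon)}\le r$, the intervals $[t_{k+1},t_k]$ with $0\le k<K(\epsilon)$ cover $[r,t_0]$. Sum over them and multiply by $L=\log(1/t)+\log(t/\rho)$. As $r-\rho=\epsilon(t_0-\rho)$, this gives
\[
L\,K(\epsilon)\ge\int_r^{t_0}\frac{L\,dt}{(t-\rho)\log(1/t)}
=\log\frac1\epsilon+\int_r^{t_0}\frac{\log(t/\rho)}{t-\rho}\,\frac{dt}{\log(1/t)} .
\]
The lemma follows from $\log(1+x)\ge x-x^2/2$ with $x=(t-\rho)/\rho\ge0$. \qed

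\begin{remark}
The two lemmas also recover the refinement in \cite[Appendix~A]{vr}, which states that $0\le\overline K_1(\epsilon)-K(\epsilon)\le A+b$ for every $0<\epsilon<1$, where
\[
\overline K_1(\epsilon)=\frac{\log(1/\epsilon)}L+\frac1{\rho L}\int_r^{t_0}\frac{dt}{\log(1/t)}+b .
\]
Since $t_{K(\epsilon)-1}>r$, using the first inequality of Lemma~\ref{lem:upper} in Step~1 gives
\[
K(\epsilon)<\frac{\log(1/\epsilon)}L+1+\frac1{\rho L}\int_r^{t_0}\frac{dt}{1-t},
\]
and the right side is at most $\overline K_1(\epsilon)$ by \eqref{eq:trap}. In the other direction, Lemma~\ref{lem:lower} gives
\[
\overline K_1(\epsilon)-K(\epsilon)\le b+\frac1{2\rho^2L}\int_r^{t_0}\frac{t-\rho}{\log(1/t)}\,dt\le b+A .
\]
\end{remark}

\section{Proof of Theorem~\ref{thm:vector}}\label{app:vector}

Put $e_k=\norm{\bm Q^{-1}\bm\delta^{(k)}}$ and $\tilde q=q\kappa\norm{\bm Q}_2$. Then
\begin{equation}\label{eq:norms}
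\norm{\bm\delta^{(k)}}\le\norm{\bm Q}_2\,e_k,\qquad e_0\le\norm{\bm Q^{-1}}_2\norm{\bm\delta^{(0)}} .
\end{equation}
The second inequality shows that $0<\tau=\tilde qe_0/(1-\rho)\le q\kappa^2\norm{\bm\delta^{(0)}}/(1-\rho)<1$. Applying $\bm Q^{-1}$ to \eqref{eq:vector} and using $\norm{\bm\Lambda}_2=\rho$, we find
\[
e_{k+1}\le\rho e_k+q\norm{\bm Q^{-1}}_2\norm{\bm\delta^{(k)}}^2\le\rho e_k+\tilde qe_k^2 .
\]
Let $a_k$ solve \eqref{eq:scalar} with $a_0=e_0$ and with $\tilde q$ in place of $q$. The map $a\mapsto\rho a+\tilde qa^2$ is increasing on $[0,\infty)$, so $e_k\le a_k$ by induction. Now \eqref{eq:decay} gives $e_k\le(1-\tau)^{-1/\rho}\rho^ke_0$, and \eqref{eq:norms} turns this into \eqref{eq:vdecay}. Condition \eqref{eq:vcount} says exactly that $\kappa(1-\tau)^{-1/\rho}\rho^k\le\epsilon$. If $\bm T$ is symmetric, we may choose $\bm Q$ orthogonal, and then $\kappa=\norm{\bm Q}_2=1$ and $e_0=\norm{\bm\delta^{(0)}}$. \qed

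\end{document}
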